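\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lall}{\Lambda_{\mathrm{all}}}
\newcommand{\Lorth}{\Lambda_{\mathrm{orth}}}
\newcommand{\Llay}{\Lambda_{\mathrm{lay}}}
\newcommand{\Lsr}{\Lambda_{\mathrm{sr}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\SR}{\mathrm{SRev}}
\newcommand{\BR}{\mathrm{BRev}}

\begin{document}
\title{How Far Is Scheduling From Capacity Under Fading and Partial Channel Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a downlink with $M$ Gaussian fading channels and any number of users, in which the base station sees only an estimate of the channel states. We compare channel-by-channel scheduling with the stability region of \emph{all} codes decoded within a slot, including codes that mix channels and users. If each user's channels are independent given the estimate, a layered MaxWeight policy attains this region within a factor $(1+o(1))\ln M$, for all fading laws and signal-to-noise ratios. The leading constant is best possible. The factor is polylogarithmic when users report subband averages, but can be $M^{1-o(1)}$ under general dependence. We also construct networks with independent links on which every scheme that gives each channel to one user loses a factor of order $\log M$. Finally, for independent channels, we determine the best throughput of such schemes within a constant factor.
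\end{abstract}

\section{Introduction}

Since the work of Tassiulas and Ephremides \cite{te}, MaxWeight has been the standard way to schedule a fading downlink. Ouyang \emph{et al.} \cite{omes} added rate selection under inaccurate channel estimates. Mondal and Sharma \cite{ms} treated many channels with dependent estimates, as arise when users report only subband averages. Their policy gives each channel to the user and rate that maximize the product of backlog, rate and success probability. It is throughput-optimal among schemes that send one codeword to one user on each channel.

This leaves open how much throughput the channel estimates actually permit. With perfect estimates, the channels can be treated separately without loss \cite{tse}, \cite{lg}. With imperfect ones, a code can spread a message over several channels, and one signal can serve several users. Jafar \cite{jafar} showed that dependence between channel states can be exploited without knowing the states. Geng \emph{et al.} \cite{ggny} showed that even a product of two broadcast channels need not be separable.

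For one channel, the optimal expected rate is attained by the layered coding of Shamai and Steiner \cite{ss}. Whiting and Yeh \cite{wy} studied several fading blocks, and Cohen \emph{et al.} \cite{css} treated one user with two channels of two states each; see the survey \cite{tss}. For one user, Yoo \emph{et al.} \cite{yoo} bounded the loss due to a delay constraint in terms of the number of fading states. Tse and Yates \cite{ty} approximated the ergodic capacity region for two users. We know of no earlier bound on the gain of coding over scheduling that is uniform in both the number of users and the fading laws.

We prove the following.
\begin{itemize}
\item Our main result, Theorem 2, bounds the gain of any code over a layered MaxWeight policy. The bound is $\ln M+O(\ln\ln M)$ for independent channels, polylogarithmic for subband averaging, and $O(M)$ in general. Theorem 3 transfers it to the policy of \cite{ms}.
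\item The first bound has the right leading constant, and the last has the right exponent (Theorem 4).
\item Even with independent links and low signal-to-noise ratio (SNR), coding across users can beat every orthogonal scheme by a factor of order $\log M$ (Theorem 5).
\item Orthogonal schemes gain only $O(\log M)$ under any dependence. For independent channels, two simple codes come within a constant factor of all of them (Theorem 6).
\end{itemize}

The rate rule $\max_x x\,\PP(X\geqslant x)$ of \cite{omes}, \cite{ms} is also the formula for a monopolist's revenue \cite{myerson}, and we borrow several ideas from the theory of selling many goods. In Theorem 2, the dominating distribution is modeled on Hart and Nisan \cite{hn} and on the channel enhancement of \cite{ty}. The truncation is modeled on Li and Yao \cite{ly}. The added step is to enhance the channel separately for each \emph{bit}, which is what makes the bound independent of the number of users.

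Section 2 sets up the model and Section 3 the stability regions. Section 4 gives the policies and their guarantees, and Section 5 the matching lower bounds. Section 6 deals with orthogonal codes and Section 7 concludes. Proofs are in the appendices.

\section{System Model}

There are $N$ users and $M$ channels, and time is slotted. The state $X_{ij}(t)$ is the capacity, in nats per symbol, of channel $j$ to user $i$ in slot $t$. It lies in a finite set $\X\subset[0,\infty)$ that contains $0$ and has largest element $x_{max}>0$. Capacity $x$ corresponds to SNR $\gamma(x)\triangleq e^x-1$. In a slot of $n$ symbols, the base station sends $U_j\in\mathbb{C}^n$ on channel $j$, with $\|U_j\|^2\leqslant n$. User $i$ receives
\[
Y_{ij}=\sqrt{\gamma(X_{ij})}\,U_j+Z_{ij},
\]
where the noise entries are independent standard complex Gaussians.

User $i$ knows $X_i=(X_{i1},\ldots,X_{iM})$. The base station knows only a finite-valued estimate $S(t)$ and the joint law of $(X(t),S(t))$. This pair is i.i.d.\ over slots. The arrival vectors $A(t)$ are i.i.d., independent of the channels, and have mean $\lambda$ and finite second moments.

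A \emph{code} maps independent uniform bits, each owned by one user, to $(U_1,\ldots,U_M)$. For each user $i$ and state $x\in\X^M$, it specifies a set $D_i(x)$ of bits owned by $i$ and a decoder for them. A \emph{profile} $R=(R_i(x))_{i,x}\geqslant0$ is \emph{achievable} if there are codes with $n\to\infty$ for which all decoding error probabilities vanish and
\[
\liminf_n\ |D_i(x)|\,(\ln2)/n\geqslant R_i(x)\quad\text{for all }i,x.
\]
This is the usual framework for expected capacity \cite{ss}, \cite{egl}. We consider four classes of profiles.
\begin{itemize}
\item \emph{Single-rate} (sr): each channel carries one codeword of its own, for one user. This is the class of \cite{ms}.
\item \emph{Layered} (lay): each channel carries a Gaussian superposition code of its own, as described in Section 4.
\item \emph{Orthogonal} (orth): any code in which each $U_j$ depends on the bits of only one user.
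\item \emph{Unrestricted} (all): any code.
\end{itemize}
Each class is closed and bounded.

In each slot, the scheduler chooses a profile from its class, using $S(t)$ and the past. As in \cite{ms}, slots are long enough to neglect decoding errors, undecoded data remain queued, and receivers keep nothing for use in later slots. The queues start empty and evolve as
\[
Q_i(t+1)=Q_i(t)-\mu_i(t)+A_i(t),\qquad 0\leqslant\mu_i(t)\leqslant\min\{Q_i(t),R_i(X_i(t))\}.
\]
Short queues are padded with dummy bits. A code carries at most $Mx_{max}$ nats per symbol of decodable data, so we take $\mu_i(t)=R_i(X_i(t))$ whenever $Q_i(t)\geqslant Mx_{max}$.

Vectors are compared coordinatewise, and $H_L\triangleq1+1/2+\cdots+1/L$. We will use the known converse for parallel Gaussian broadcast channels with fixed states \cite{bergmans}, \cite{tse}, \cite{lg}, in the following form. Its proof is recalled in Appendix G.

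\begin{lem}
Let $y^1\leqslant\cdots\leqslant y^m$ be states in $\X^M$. Suppose that a sequence of possibly randomized encoders sends independent messages of rates $\rho_1,\ldots,\rho_m$, and that message $c$ is decodable in state $y^c$ with vanishing error probability. Then, for all $v_1,\ldots,v_m\geqslant0$,
\[
\sum_c v_c\rho_c\leqslant\sum_{j=1}^M\int_0^1\max_c\frac{v_c\,\gamma(y^c_j)}{1+\gamma(y^c_j)z}\,dz.
\]
\end{lem}

\section{The Network Stability Region}

\begin{defn}
The network is \emph{stable} if $\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_i\E\{Q_i(\tau)\}<\infty$.
\end{defn}

For a class $F$ and weights $w\in\mathbb{R}_+^N$, put
\begin{align*}
h_F(w,s)&\triangleq\max_{R\in F}\sum_iw_i\,\E\{R_i(X_i)\mid S=s\},\\
\Lambda_F&\triangleq\{\lambda\geqslant0:\ w\cdot\lambda\leqslant\E\{h_F(w,S)\}\text{ for all }w\geqslant0\}.
\end{align*}
The standard drift argument identifies $\Lambda_F$ as the stability region of the class.

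\begin{thm}
If some policy using the class $F$ is stable, then $\lambda\in\Lambda_F$. If $\lambda$ is in the interior of $\Lambda_F$, then the policy that attains $h_F(Q(t),S(t))$ in every slot is stable.
\end{thm}

\textbf{Proof} See Appendix A.

We compare regions by $\gap(\Lambda,\Lambda')\triangleq\inf\{\alpha>0:\Lambda\subset\alpha\Lambda'\}$. Note that $\Lsr$ allows different users on different channels, as does the MaxWeight policy of \cite{ms}. The expression in Theorem 1 of \cite{ms} gives all channels to one user at a time and can be smaller.

Under an orthogonal code, a user learns nothing about its bits from the other users' channels. So $R_i(x)$ is at most the sum of $x_j$ over its own channels, and
\begin{equation}\label{orth}
h_{\mathrm{orth}}(w,s)\leqslant\sum_j\max_iw_i\,\E\{X_{ij}\mid S=s\}.
\end{equation}

\subsection{An example}
Take two users, three channels and a constant estimate. User 1 is in state $(1,1,0)$ or $(0,0,1)$ with equal probability, and user 2 is in state $(0,1,1)$ or $(1,0,0)$ with equal probability. By \eqref{orth}, an orthogonal scheme has total throughput at most $3/2$.

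Now let $a$ and $b$ be messages of rate just below $1$ for users 1 and 2. Send $b$, $a\oplus b$ and $a$ on the three channels. Each user recovers its message in both of its states, so the total throughput approaches $2$. The next two sections determine how large such gains can be.

\section{Near-optimal policies}

Fix an estimate $s$ and weights $w$. In the policies, $w$ is the current queue-length vector. Define
\[
\nu_j(x)\triangleq\max_iw_i\,\PP(X_{ij}\geqslant x\mid S=s).
\]

\subsection{Layered MaxWeight policy}

A superposition code divides the power levels $[0,1]$ of a channel into intervals. Each interval has a user and a threshold $x\in\X$, and higher intervals have lower thresholds. The interval $[a,b]$ carries an independent Gaussian codeword of power $b-a$ and rate
\[
\ln\frac{1+\gamma(x)b}{1+\gamma(x)a}=\int_a^b\frac{\gamma(x)}{1+\gamma(x)z}\,dz.
\]
Successive cancellation recovers this codeword whenever the channel state is at least $x$.

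The \emph{layered MaxWeight} (LMW) policy does the following on each channel $j$.
\begin{enumerate}
\item Give each level $z\in[0,1]$ the smallest threshold $x\in\X$ that maximizes $\nu_j(x)\gamma(x)/(1+\gamma(x)z)$.
\item Give the levels with threshold $x$ to a user who attains the maximum in $\nu_j(x)$.
\end{enumerate}
For $\gamma'>\gamma$, the ratio $(1+\gamma z)/(1+\gamma'z)$ decreases in $z$. Hence the chosen threshold is nonincreasing in $z$, and the result is a superposition code. It is optimal at every level, so
\begin{equation}\label{theta}
h_{\mathrm{lay}}(w,s)=\sum_j\Theta_j,\qquad\Theta_j\triangleq\int_0^1\max_{x\in\X}\frac{\nu_j(x)\,\gamma(x)}{1+\gamma(x)z}\,dz.
\end{equation}
This is the greedy allocation of \cite{tse} applied to the layers of \cite{ss}. By Theorem 1, LMW stabilizes the interior of $\Llay$. It uses only the queue lengths and the conditional law of each single link.

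Partition the channels into $K$ \emph{subbands} of at most $L$ channels each, and let
\[
\kappa_K\triangleq\min_{0<\delta<1/2}\frac{\ln(K/\delta^2)}{1-2\delta}.
\]
The choices $\delta=1/5$, $1/4$ and $1/\ln K$ give, respectively,
\[
\kappa_1<5.4,\qquad\kappa_K\leqslant2\ln(16K),\qquad\kappa_K\leqslant\ln K+2\ln\ln K+O(1).
\]

\begin{thm}
Suppose that, for each user and given the estimate, the states of different subbands are independent. Then
\[
\Lall\subset L\,\kappa_K\,\Llay.
\]
If, for each user and given the estimate, the states within each subband are also exchangeable, then
\[
\Lall\subset H_L^2\,\kappa_K\,\Llay.
\]
\end{thm}

\textbf{Proof} See Appendix B.

These factors do not depend on $N$, on $\X$ or on the SNR. Independent channels ($L=1$) give the factor $\kappa_M$. With no assumption at all ($K=1$), the factor is at most $5.4M$.

The second bound covers the feedback that motivates \cite{ms}. Suppose that all links fade independently, with a common law within each subband of each user. Let each user report a symmetric function of each subband, such as its mean. The conditional laws are then dependent but exchangeable, and the factor is $O(\log^2(2L)\log(2K))$.

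The proof follows each bit separately. A bit that is decoded with small probability $p$ is handed to a fictitious receiver, which sees the best of about $\delta/p$ independent draws of its owner's state and has a proportionally smaller weight. This nearly preserves the value of the bit, and now no bit depends on a very rare event. All the fictitious receivers can then be coupled into one degraded broadcast channel, to which Lemma 1 applies.

\subsection{MaxWeight policy}

The policy of \cite{ms} attains $h_{\mathrm{sr}}(w,s)=\sum_j\max_xx\,\nu_j(x)$. Put
\[
\beta\triangleq\begin{cases}(e^{x_{max}}-1)/x_{max},&x_{max}\leqslant1,\\ e+\ln x_{max},&x_{max}>1.\end{cases}
\]

\begin{thm}
$\Lsr\subset\Llay\subset\beta\Lsr$. Hence Theorem 2 holds with $\beta\Lsr$ in place of $\Llay$.
\end{thm}

\textbf{Proof} See Appendix C.

The factor $\beta$ tends to $1$ at low SNR and grows only like $\ln\ln\mathrm{SNR}$ at high SNR.

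\section{Lower bounds on the loss}

The networks in this section have a constant estimate, and $x_{max}$ can be taken as small as we like. The terms $o(1)$ are as $M\to\infty$.

\begin{thm}
(a) There are networks with one user and $M$ i.i.d.\ channels such that $\gap(\Lall,\Llay)\geqslant(1-o(1))\ln M$.

(b) There are networks with $M$ dependent channels such that both $\gap(\Lall,\Llay)$ and $\gap(\Lall,\Lorth)$ are at least $M^{1-o(1)}$.
\end{thm}

\textbf{Proof} See Appendix D.

By Theorems 2 and 4(a), the worst-case value of $\gap(\Lall,\Llay)$ for independent channels is $(1+o(1))\ln M$. Part (a) adapts the equal-revenue example of \cite{hn}. Part (b) uses the local decodability of Reed--Muller codes, in the smooth form of Katz and Trevisan \cite{kt}. A related link, between blind interference alignment and private information retrieval, was found by Sun and Jafar \cite{sj}.

The gain in (a) comes from averaging out one user's fading, and the gain in (b) comes from dependence. One might therefore expect orthogonal scheduling with good single-user codes to be nearly optimal when the links are independent. This is false.

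\begin{thm}
There are networks with $M$ channels in which all the $X_{ij}$ are independent, and both $\gap(\Lall,\Lorth)$ and $\gap(\Lall,\Llay)$ are at least $(1/8-o(1))\log_2M$.
\end{thm}

\textbf{Proof} See Appendix E.

The code places messages on the edges of a hypercube and channels on its vertices. Each channel sends one codeword that combines pieces of geometrically increasing sizes. A user who is rarely connected but strong decodes a large piece, and the smaller pieces cost it only a factor of two. A user who is often connected but weak decodes a small piece, having learned the larger ones from other channels. In this way each channel is used about $\log M$ times over.

Since $\Lsr\subset\Lorth$, Theorem 3 shows that the order $\log M$ in Theorem 5 is exact when the peak SNR is bounded.

\section{Orthogonal codes}

For one user with state $X\in\X^M$, let $C$ be the largest value of $\E\{R(X)\}$ over achievable profiles. Let $C_{\mathrm{lay}}$ be the largest value over layered profiles. A single codeword spread over all the channels attains
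\[
C_{\mathrm{joint}}\triangleq\max_{t\geqslant0}\ t\,\PP(X_1+\cdots+X_M\geqslant t).
\]

\begin{thm}
For every law of $X$, we have $C\leqslant(4\log_2M+10)\,C_{\mathrm{lay}}$. If $X_1,\ldots,X_M$ are independent, then $C\leqslant24\max\{C_{\mathrm{lay}},C_{\mathrm{joint}}\}$.
\end{thm}

\textbf{Proof} See Appendix F.

We can apply the theorem, for each estimate, to each user and its assigned channels. The first bound gives $\Lorth\subset(4\log_2M+10)\Llay$ under any dependence. The second shows that, for independent channels, a scheduler that offers each user only these two kinds of code attains $\Lorth/24$. The proof turns any code into a truthful mechanism for selling $M$ goods, in which the payment is at least the decoded rate.

\section{Conclusions}

We have determined the worst-case cost of treating channels separately under partial channel information. It is $(1+o(1))\ln M$ for independent channels and $M^{1-o(1)}$ in general. For subband averaging we have shown that it is polylogarithmic, but we have not found its exact order.

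A code that spans $T$ slots, and uses no feedback other than the estimates, is a code for $MT$ channels. So Theorem 2 applies to it with $\kappa_{KT}$ in place of $\kappa_K$. Our results do not cover schemes in which receivers store what they overhear and the base station adapts to their acknowledgments.

\section*{Appendix A}
\textbf{Proof of Theorem 1:}

Given $S(t)$, the state $X(t)$ is independent of the chosen profile. So $\E\{w\cdot\mu(t)\}\leqslant\E\{h_F(w,S)\}$ under any policy. If $\lambda\notin\Lambda_F$, then $\E\{w\cdot Q(t)\}$ grows linearly for some $w\geqslant0$, and the network is unstable.

Now suppose $\lambda+\epsilon\mathbf{1}\in\Lambda_F$ for some $\epsilon>0$, and use the stated policy. Since $Q_i\mu_i\geqslant Q_iR_i(X_i)-(Mx_{max})^2$, we have
\[
\E\{Q\cdot\mu\mid Q\}\geqslant Q\cdot(\lambda+\epsilon\mathbf{1})-N(Mx_{max})^2.
\]
The conditional drift of $\sum_iQ_i^2$ is therefore at most $B-2\epsilon\sum_iQ_i$ for a finite constant $B$. Taking expectations and summing over slots gives stability.

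\section*{Appendix B}
\textbf{Proof of Theorem 2:}

Fix $w$ and $s$. All laws of channel states below are conditional on $S=s$. Call a random vector in $\X^M$ \emph{admissible} if its subbands are independent and, for the second claim, each subband is exchangeable. Let $a=L$ for the first claim and $a=H_L^2$ for the second. By \eqref{theta}, it suffices to show that, for $0<\delta<1/2$,
\begin{equation}\label{goal}
(1-2\delta)\,h_{\mathrm{all}}(w,s)\leqslant a\ln(K/\delta^2)\sum_j\Theta_j.
\end{equation}

\textit{Step 1: A common dominating state.}
Let $\omega_1,\ldots,\omega_K$ be independent and uniform on $(0,1)$. For a channel $j$ in subband $b$, put $\xi_j=\omega_b\sigma_j$, where $\sigma_j$ is defined as follows.
\begin{itemize}
\item For the first claim, $\sigma_j=1/L$.
\item For the second, let the subband have $\ell$ channels. Take an independent uniformly random bijection $\pi$ from the subband to $\{1,\ldots,\ell\}$, and put $\sigma_j=\pi(j)/(\ell H_\ell)$.
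\end{itemize}
In both cases $\E\{1/\sigma_j\}\leqslant a$. For $t>0$, define a random state $G(t)$ by
\[
G_j(t)\triangleq\max\{x\in\X:\ x=0\text{ or }t\,\nu_j(x)\geqslant\xi_j\}.
\]
For each value of $\xi$, the state $G(t)$ is nondecreasing in $t$.

Call $V\subset\X^M$ \emph{increasing} if $x\in V$ and $y\geqslant x$ imply $y\in V$. Let $X'$ be admissible, with $\PP(X'_j\geqslant x)\leqslant t\,\nu_j(x)$ for all $j$ and all $x>0$. We claim that
\begin{equation}\label{dom}
\PP(G(t)\in V)\geqslant\PP(X'\in V)\quad\text{for every increasing }V.
\end{equation}
Let $\psi_j$ be the function $x\mapsto\PP(X'_j\geqslant x)$ evaluated at $X'_j$. Then $\psi_j>0$ almost surely, and $\PP(\psi_j\leqslant\alpha)\leqslant\alpha$ for all $\alpha\geqslant0$. If $\psi_j\geqslant\xi_j$, then either $X'_j=0$ or $t\,\nu_j(X'_j)\geqslant\xi_j$, so $X'_j\leqslant G_j(t)$. It is thus enough to couple $\psi$ and $\xi$ so that $\psi\geqslant\xi$. By independence, we may do this one subband at a time.

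We use the following fact. If $\PP(T\leqslant\alpha)\leqslant\alpha$ for all $\alpha\geqslant0$, then there is a uniform variable $\omega\leqslant T$ that depends only on $T$ and on independent randomness.

For the first claim, take $T=L\min_j\psi_j$, with the minimum over the subband. The union bound shows that $T$ has the required property, and then $\psi_j\geqslant\omega/L$.

For the second, let $\psi_{(1)}\leqslant\cdots\leqslant\psi_{(\ell)}$ be the ordered values in the subband, and take
\[
T=\ell H_\ell\min_r\psi_{(r)}/r.
\]
The required property is Hommel's inequality \cite{hommel}, which is proved as follows. For $0<\alpha\leqslant1$, put $\tau=\alpha/(\ell H_\ell)$. Let $f(u)=1/\lceil u/\tau\rceil$ for $0<u\leqslant\ell\tau$, and $f(u)=0$ for larger $u$. If $T\leqslant\alpha$, then for some $r$ there are $r$ values $\psi_j\leqslant r\tau$, so $\sum_jf(\psi_j)\geqslant1$. Since $f$ is nonincreasing, $\E\{f(\psi_j)\}\leqslant\int_0^1f=\tau H_\ell$. Markov's inequality gives $\PP(T\leqslant\alpha)\leqslant\alpha$.

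Let $\pi(j)$ be the rank of $\psi_j$, with ties broken uniformly at random. By exchangeability, $\pi$ is uniform and independent of the ordered values, and hence of $\omega$. Moreover, $\psi_j=\psi_{(\pi(j))}\geqslant\omega\,\pi(j)/(\ell H_\ell)$. This proves \eqref{dom}.

\textit{Step 2: Sorting the bits.}
Take a sequence of codes that achieves a profile $R$. To a bit owned by user $i$, attach the increasing set
\[
V=\{y\in\X^M:\text{ the bit lies in }D_i(x)\text{ for some }x\leqslant y\},
\]
and call $c=(i,V)$ its \emph{type}. Ignore the bits with $V=\emptyset$. The number of possible types does not depend on $n$.

A receiver in state $y$ can simulate every state $x\leqslant y$ by scaling its outputs and adding noise. By a union bound over these states, all bits of type $(i,V)$ are decodable in any state $y\in V$, with vanishing error probability. In particular, their rate is bounded. Pass to a subsequence along which the rate of each type $c$ converges, to $\rho_c$ say. With $p_c=\PP(X_i\in V)$, we have
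\begin{equation}\label{types}
\sum_iw_i\,\E\{R_i(X_i)\}\leqslant\sum_{c=(i,V)}\rho_c\,w_i\,p_c.
\end{equation}
From now on we keep only the types with $w_ip_c>0$.

\textit{Step 3: Enhancing each type.}
For $c=(i,V)$, put $k=\lceil\delta/p_c\rceil$ and $t_c=k/w_i$. Let $X'$ be the coordinatewise maximum of $k$ independent copies of $X_i$. It is admissible, and
\[
\PP(X'_j\geqslant x)\leqslant k\,\PP(X_{ij}\geqslant x)\leqslant t_c\,\nu_j(x).
\]
Also, $X'\in V$ as soon as one of the copies is in $V$. By \eqref{dom},
\[
\PP(G(t_c)\in V)\geqslant1-(1-p_c)^k\geqslant(1-\delta)kp_c.
\]
The last inequality is trivial for $k=1$. For $k\geqslant2$, it follows from $kp_c<2\delta$ and $1-(1-p)^k\geqslant kp-(kp)^2/2$.

Let $\mathcal{E}$ be the event that $\omega_b\geqslant\delta^2/K$ for all $b$. Its complement has probability at most $\delta^2\leqslant\delta kp_c$. Therefore
\begin{equation}\label{value}
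\frac1{t_c}\,\PP(\mathcal{E}\cap\{G(t_c)\in V\})\geqslant(1-2\delta)\,w_i\,p_c.
\end{equation}

\textit{Step 4: The degraded broadcast channel.}
Fix a value of $\xi$, and consider the types $c=(i,V)$ with $G(t_c)\in V$. Their bits form independent messages, and message $c$ is decodable in state $G(t_c)$. These states are totally ordered. The remaining bits act as randomization of the encoder. So Lemma 1 applies, and we take $v_c=1/t_c$.

If $x=G_j(t_c)$ is positive, then $1/t_c\leqslant\nu_j(x)/\xi_j$ by the definition of $G$. If it is zero, then $\gamma(x)=0$. Comparing Lemma 1 with \eqref{theta}, we get
\[
\sum_{c=(i,V)}\frac{\rho_c}{t_c}\,\mathbf{1}(G(t_c)\in V)\leqslant\sum_j\frac{\Theta_j}{\xi_j}.
\]
Multiply by $\mathbf{1}(\mathcal{E})$ and average over $\xi$. By \eqref{value} and \eqref{types}, the left side is at least $(1-2\delta)\sum_iw_i\E\{R_i(X_i)\}$. On the right,
\[
\E\{\mathbf{1}(\mathcal{E})/\xi_j\}\leqslant\E\{1/\sigma_j\}\int_{\delta^2/K}^1\frac{d\omega}{\omega}\leqslant a\ln(K/\delta^2).
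\]
This proves \eqref{goal}.

\section*{Appendix C}
\textbf{Proof of Theorem 3:}

A single-rate code has one layer, which gives the first inclusion. For the second, put $\theta=\max_xx\,\nu_j(x)$. Let the layers of LMW on channel $j$ have thresholds $x_k>0$, powers $\Delta_k$ and rates $\rho_k$. Then
\[
\Theta_j=\sum_k\nu_j(x_k)\rho_k\leqslant\theta\sum_k\rho_k/x_k.
\]
We have $\rho_k\leqslant\gamma(x_k)\Delta_k$, and $\gamma(x)/x$ is increasing. So the layers with $x_k\leqslant y$ contribute at most $\gamma(y)/y$ to the last sum. Taking $y=x_{max}$ settles the case $x_{max}\leqslant1$.

Otherwise, the layers with $x_k\leqslant1$ contribute at most $e-1$. Let $F(x)$ be the total rate of the layers with $1<x_k\leqslant x$. These are decodable in state $x$, so $F(x)\leqslant x$. Hence
\[
\sum_{x_k>1}\frac{\rho_k}{x_k}=\frac{F(x_{max})}{x_{max}}+\int_1^{x_{max}}\frac{F(x)}{x^2}\,dx\leqslant1+\ln x_{max}.
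\]
In both cases $\Theta_j\leqslant\beta\theta$.

\section*{Appendix D}
\textbf{Proof of Theorem 4:}

Here and in Appendix E, all states are multiples of a scale $\eta>0$. We choose $\eta$, depending on $M$, so small that $\beta=1+o(1)$.

\textit{(a)} Let the $X_j$ be i.i.d.\ on $\{\eta,2\eta,\ldots,M\eta\}$, with $\PP(X_j\geqslant k\eta)=1/k$. Then $\Lsr=[0,\eta M]$, so $\Llay\subset[0,\beta\eta M]$. The sum $\sum_jX_j$ has mean $\eta MH_M$ and variance at most $2\eta^2M^2$.

Spread one codeword of rate $\eta M(H_M-H_M^{2/3})$ over all the channels. It is decodable whenever $\sum_jX_j$ exceeds this rate. By Chebyshev's inequality, this has probability at least $1-2H_M^{-4/3}$. The throughput is thus $(1-o(1))\eta M\ln M$.

\textit{(b)} Let $q=2^d$, and identify the channels with the $M=2^{d^2}$ points of $\mathbb{F}_q^d$. The polynomial functions of total degree at most $q-2$ form a space of dimension
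\[
N=\binom{q-2+d}{d}\geqslant\frac{(q-1)^d}{d!}.
\]
Choose $N$ points at which such a polynomial can take arbitrary prescribed values, and create one user for each. The state of user $i$ is given by a uniformly random line through its point. It equals $\eta$ on the other $q-1$ points of that line, and $0$ elsewhere.

Each link is connected with probability at most $(q-1)/(M-1)\leqslant q/M$. By \eqref{orth} and Theorem 3, the total throughput is at most $\beta\eta q$ in both $\Lorth$ and $\Llay$.

Now take one symbol of $\mathbb{F}_q$ from each user, form the polynomial with these values, and assign to each channel the value at its point. Repeat this to obtain a string for each channel. Send the string with a channel code of rate just below $\eta$. Each user decodes the $q-1$ strings on its line. On a line, each polynomial has degree at most $q-2$, so the user recovers its own symbols by interpolation.

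The total throughput approaches $\eta N$. The gaps are thus at least $N/(\beta q)\geqslant M\,2^{-O(d\log d)}=M^{1-o(1)}$. For other values of $M$, take the largest $d$ that fits and add channels whose states are always $0$.

\section*{Appendix E}
\textbf{Proof of Theorem 5:}

\textit{The network.}
Let $d\geqslant2$ and $m=2d^32^d$. Place $m$ channels at each vertex of the hypercube $\{0,1\}^d$, so that $M=2^dm$ and $d=(1/2-o(1))\log_2M$. Other values of $M$ are handled by padding, as in Appendix D. Create one user for each of the $d2^{d-1}$ edges.

Consider the user of an edge in direction $k\in\{1,\ldots,d\}$, and fix an endpoint $v$ of this edge. For $T\subset\{k+1,\ldots,d\}$, let $v_T$ be $v$ with the coordinates in $T$ flipped. Give $v_T$ the \emph{level} $\ell(T)=\max(T\cup\{k\})$. The vertices $v_T$ are distinct, so each has one level.

On each channel at a vertex of level $\ell$, the user's state is $\eta2^\ell$ with probability $2^{-\ell}$, and $0$ otherwise. At all other vertices its state is $0$. All links are independent.

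Every link has mean at most $\eta$. By \eqref{orth} and Theorem 3, the total throughput is at most $\beta\eta M$ in both $\Lorth$ and $\Llay$.

\textit{The code.}
Each edge carries a message of rate $(1-1/d)\eta m/2$ for its user. If the edge has direction $k$, cut the message into $(1-1/d)m2^{-k}$ pieces, each of rate $\eta2^{k-1}$. This number of pieces is an integer. Expand them into $m$ pieces with a Reed--Solomon code, so that any $(1-1/d)m2^{-k}$ of these determine the message. At each endpoint of the edge, give one piece to each of the $m$ channels.

A channel now holds $d$ independent uniform pieces, one from each direction. It sends the codeword indexed by this $d$-tuple in a random Gaussian codebook.

Suppose a receiver knows the pieces of directions $\ell+1,\ldots,d$. It then needs to search only a sub-codebook of rate
\[
\sum_{k\leqslant\ell}\eta2^{k-1}<\eta2^\ell.
\]
So, in state $\eta2^\ell$, it decodes the remaining pieces with vanishing error probability. This is the usual way to exploit receiver side information \cite{tuncel}. By summing the average error probabilities over $\ell$, we see that one codebook works for all levels.

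\textit{Decoding.}
Fix a user. Suppose that, at each of its vertices $v_T$, at least $(1-1/d)m2^{-\ell(T)}$ channels are connected. We show that, for every $T$, the user decodes the message of the edge at $v_T$ in direction $\ell(T)$. We use downward induction on $\ell(T)$.

Let $l>\ell(T)$; there is no such $l$ when $\ell(T)=d$. The edge at $v_T$ in direction $l$ has other endpoint $v_{T\cup\{l\}}$, whose level is $l$. So its message is already decoded. The user therefore knows all pieces of directions above $\ell(T)$ on the channels at $v_T$. From each connected channel there, it decodes the piece of direction $\ell(T)$. These pieces determine the message, which completes the induction. The case $T=\emptyset$ is the user's own message.

By the Chernoff bound, a vertex of level $\ell$ has too few connected channels with probability at most $\exp(-m2^{-\ell}/(2d^2))\leqslant e^{-d}$. So each user succeeds with probability at least $1-(2/e)^d$. The total throughput is at least
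\[
d2^{d-1}\cdot(1-1/d)\frac{\eta m}{2}\cdot\bigl(1-(2/e)^d\bigr)=(1-o(1))\,\frac d4\,\eta M.
\]
Dividing by $\beta\eta M$ gives the result.

\section*{Appendix F}
\textbf{Proof of Theorem 6:}

A \emph{mechanism} is a pair $q:\mathbb{R}_+^M\to[0,1]^M$, $r:\mathbb{R}_+^M\to\mathbb{R}_+$ whose payoff $u(g)=q(g)\cdot g-r(g)$ satisfies
\[
u(g)\geqslant0,\qquad u(g')\geqslant q(g)\cdot g'-r(g)\quad\text{for all }g,g'.
\]
For a random vector $y\geqslant0$, put
\[
\SR(y)=\sum_j\sup_tt\,\PP(y_j\geqslant t),\qquad\BR(y)=\sup_tt\,\PP\Bigl(\sum_jy_j\geqslant t\Bigr).
\]
We use two known bounds. If $M=1$, then $\E\{r(y)\}\leqslant\SR(y)$ \cite{myerson}. If the $y_j$ are independent, then $\E\{r(y)\}\leqslant6\max\{\SR(y),\BR(y)\}$, by Babaioff \emph{et al.} \cite{bilw}.

\textit{Step 1: From a code to a mechanism.}
Consider a real Gaussian vector channel with bounded input, unit noise, and SNR $s_a$ on coordinate $a$. Let $\Phi$ be the conditional covariance of the input given the output. By \cite{gsv} and \cite{pp}, the mutual information has first derivatives $\frac12\E\{\Phi_{aa}\}$ and second derivatives $-\frac12\E\{\Phi_{ab}^2\}$ with respect to the SNRs. Its Hessian is negative semidefinite, by the Schur product theorem.

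Take codes that achieve a profile $R$. Let $I_n(g)$ be $1/n$ times the input-output mutual information at the SNR vector $g\in\mathbb{R}_+^M$. By the formulas above, $I_n$ is concave and submodular, vanishes at $0$, and has partial derivatives in $[0,1]$. The same holds for the function $J^x_n$ defined by conditioning on the bits in $D(x)$.

Pass to a subsequence along which these functions converge locally uniformly, to $I$ and $J^x$, and the rate of $D(x)$ converges, to $\rho(x)\geqslant R(x)$. The difference $I_n-J_n^x$ is the information per symbol that the output carries about $D(x)$. Hence $I\leqslant\rho(x)+J^x$ everywhere. By Fano's inequality, equality holds at $\gamma(x)\triangleq(\gamma(x_j))_j$.

For each $g$, choose a supergradient $m(g)\in[0,1]^M$ of $I$ at $g$. At $g=\gamma(x)$, take it to be a supergradient of $J^x$, which is then also one of $I$. Put $r(g)=I(g)-m(g)\cdot g$, so that
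\begin{equation}\label{ic}
I(g')\leqslant r(g)+m(g)\cdot g'\quad\text{for all }g',\text{ with equality at }g'=g.
\end{equation}
Thus $q=\mathbf{1}-m$ and $r$ form a mechanism, with the supermodular payoff $u(g)=\sum_jg_j-I(g)$. At $g=\gamma(x)$,
\[
r(g)=\rho(x)+J^x(g)-m(g)\cdot g\geqslant\rho(x)+J^x(0)\geqslant R(x).
\]

\textit{Step 2: Removing the high SNRs.}
Let $g=\gamma(X)$, and put
\[
y_j=g_j\mathbf{1}(g_j\leqslant1),\qquad\Delta=\sum_jX_j\mathbf{1}(g_j>1).
\]
By submodularity, $I(g)\leqslant I(y)+I(g-y)\leqslant I(y)+\Delta$. So \eqref{ic} gives
\[
I(y)\geqslant r(g)+m(g)\cdot y-\Delta,\qquad I(2y)\leqslant r(g)+2m(g)\cdot y.
\]
Hence $2I(y)-I(2y)\geqslant r(g)-2\Delta$. Using \eqref{ic} at the point $2y$ gives $2I(y)-I(2y)\leqslant r(2y)$. Therefore $R(X)\leqslant r(2y)+2\Delta$.

For one user of weight $1$, the integrand in \eqref{theta} equals $\sup_{t\geqslant0}\PP(g_j\geqslant t)\,t/(1+tz)$. The choices $t=1/z$ and $t=1$ give
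\[
\Theta_j\geqslant\tfrac12\E\{(\ln g_j)^+\},\qquad\Theta_j\geqslant(\ln2)\,\PP(g_j\geqslant1).
\]
Since $X_j\leqslant\ln2+\ln g_j$ when $g_j>1$, we get $\E\{\Delta\}\leqslant3C_{\mathrm{lay}}$. Thus
\begin{equation}\label{red}
\E\{R(X)\}\leqslant\E\{r(2y)\}+6C_{\mathrm{lay}}.
\end{equation}
Also $X_j\geqslant y_j\ln2$, so
\begin{equation}\label{conv}
\SR(2y)\leqslant2C_{\mathrm{lay}}/\ln2,\qquad\BR(2y)\leqslant2C_{\mathrm{joint}}/\ln2.
\end{equation}
The second claim now follows from \eqref{red}, \eqref{conv} and \cite{bilw}, because $12/\ln2+6<24$.

\textit{Step 3: Arbitrary dependence.}
We follow the price-scaling argument of Chawla \emph{et al.} \cite{ctt}, which Ben Moshe \emph{et al.} \cite{bhn} applied to mechanisms of this kind. Let $e_j$ be the $j$th coordinate vector. For $a\in[0,1]$ and $\alpha>0$, put
\[
P_j(a)=\sup_{t\geqslant0}\,\bigl(at-u(te_j)\bigr),\qquad\phi_j(t,\alpha)=\max_{a\in[0,1]}\bigl(at-\alpha P_j(a)\bigr).
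\]
The function $P_j$ is lower semicontinuous, takes values in $[0,\infty]$, and vanishes at $0$.

Let $v\in\mathbb{R}_+^M$. By supermodularity, $\sum_j\phi_j(v_j,1)\leqslant\sum_ju(v_je_j)\leqslant u(v)$. By the definition of a mechanism, $P_j(q_j(v))\leqslant r(v)$. Choosing $a=q_j(v)$ therefore gives $\sum_j\phi_j(v_j,1/(2M))\geqslant u(v)+r(v)/2$. Subtracting,
\[
\frac{r(v)}2\leqslant\sum_j\int_{1/(2M)}^1\Bigl(-\alpha\frac{\partial\phi_j}{\partial\alpha}(v_j,\alpha)\Bigr)\frac{d\alpha}\alpha.
\]
For almost every $\alpha$, the term in parentheses is the payment of a buyer with value $v_j$ who faces the prices $\alpha P_j$ for a single good. We put $v=2y$, take expectations, and apply the bound for one good. This yields $\E\{r(2y)\}\leqslant2\ln(2M)\,\SR(2y)$. Together with \eqref{red} and \eqref{conv}, it proves the first claim.

\section*{Appendix G}
\textbf{Proof of Lemma 1:}

Let $W_c$ be message $c$, and let $Y^c$ be the output in state $y^c$. Couple the outputs so that $Y^{c-1}_j$ is a scaled copy of $Y^c_j$ plus independent noise. Put $T_{c,j}=(W_1,\ldots,W_c,Y^c_1,\ldots,Y^c_{j-1})$, and let $T_{0,j}$ be constant. Write $h(\cdot)$ for differential entropy. Fano's inequality, the chain rule and degradedness give
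\[
n\rho_c-o(n)\leqslant I(W_c;Y^c\mid W_1,\ldots,W_{c-1})\leqslant\sum_j\bigl[h(Y^c_j\mid T_{c-1,j})-h(Y^c_j\mid T_{c,j})\bigr].
\]
Each bracket is nonnegative, since $T_{c-1,j}$ is a degraded version of $T_{c,j}$.

Fix $j$ and write $\gamma_c=\gamma(y_j^c)$. Define $z_c\geqslant0$ by
\[
h(Y_j^c\mid T_{c,j})=n\ln\bigl(\pi e(1+\gamma_cz_c)\bigr),
\]
with $z_c=1$ if $c=0$ or $\gamma_c=0$. The conditional entropy power inequality gives $h(Y^c_j\mid T_{c-1,j})\leqslant n\ln(\pi e(1+\gamma_cz_{c-1}))$. For the first $c$ with $\gamma_c>0$, the same bound follows from the power constraint.

Hence $1=z_0\geqslant z_1\geqslant\cdots\geqslant z_m\geqslant0$, and the bracket is at most $n\int_{z_c}^{z_{c-1}}\gamma_c/(1+\gamma_cz)\,dz$. Multiply by $v_c/n$, sum over $c$ and $j$, and let $n\to\infty$.

\end{document}
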